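\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ea}{\mathcal{E}_\alpha}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Divergence rates for Dynkin games]{Divergence rates of iterated stopping problems for Dynkin games associated with semi-Dirichlet forms}
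\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Dynkin game associated with a semi-Dirichlet form is classically solved by iterating one-player stopping problems. The iterates diverge unless the obstacles satisfy the separability condition. We determine how fast they can diverge. For symmetric forms, a series built from their energies converges if and only if some function of finite energy lies between the obstacles. For forms with sector angle $\theta$, this criterion splits into a necessary and a sufficient condition, with exponents $2\pi/(\pi-2\theta)$ and $2\pi/(\pi+2\theta)$. For every $\theta$, both conditions are exact among regular growth rates. When a function of finite energy lies between the obstacles, we also prove that the $n$-th iterates are $o(\sqrt n)$ quasi-everywhere and are dominated by $\sqrt n$ times a single potential.
\end{abstract}

\maketitle

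\section{Introduction}

In the stopping game of Dynkin \cite{D}, one player receives a reward $g$ by stopping first, and a reward $h\ge g$ if the opponent stops first. Bismut \cite{B} reduced the game to a sequence of one-player stopping problems. Zabczyk \cite{Z} used this iteration to identify the price of the game with the solution of a variational inequality for a symmetric Dirichlet form, and Ooi and Uemura \cite{OU} extended his result to semi-Dirichlet forms. The iterates stay bounded only under the separability condition, also called Mokobodzki's condition; see \cite{KQR} for general reward processes. When this condition fails, the obstacles are perturbed in \cite{Z,OU}, and the game is localized in time in \cite{K,KR}. In this paper we keep the obstacles fixed and ask \emph{how fast the iterates diverge, and what the rate says about the price}.

We first fix the setting, following \cite{O}. Let $E$ be a locally compact separable metric space and $m$ a Radon measure with full support. The inner product of $L^2=L^2(E;m)$ is written $(\cdot,\cdot)$. Let $\cE$ be a bilinear form on a dense subspace $\cF$ of $L^2$, and put $\Ea:=\cE+\alpha(\cdot,\cdot)$. We assume that $(\cE,\cF)$ is a regular lower-bounded semi-Dirichlet form. This means that the following hold for some $\alpha_0\ge0$.
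\begin{itemize}
\item[$(\cE.1)$] $\cE_{\alpha_0}(u,u)\ge0$ for $u\in\cF$.
\item[$(\cE.2)$] $\cE(u,z)^2$ is at most a constant times $\cE_{\alpha_0}(u,u)\cE_{\alpha_0}(z,z)$.
\item[$(\cE.3)$] $\cF$ is complete for the norm $\Ea(u,u)^{1/2}$ when $\alpha>\alpha_0$.
\item[$(\cE.4)$] If $u\in\cF$ and $a\ge0$, then $u\wedge a\in\cF$ and $\cE(u\wedge a,u-u\wedge a)\ge0$.
\end{itemize}
Regularity means that $\cF\cap C_c(E)$ is dense both in $\cF$ and in $C_c(E)$. Inequalities between functions hold $m$-a.e. Elements of $\cF$ are taken quasi-continuous, so inequalities between them also hold quasi-everywhere (q.e.).

Fix $\alpha>\alpha_0$, and write $\|u\|:=\Ea(u,u)^{1/2}$ for the \emph{energy norm}. By $(\cE.2)$, we can fix $\theta\in[0,\pi/2)$ such that
\begin{equation}\label{angle}
|\cE(u,z)-\cE(z,u)|\le 2\tan\theta\,\|u\|\,\|z\|\qquad(u,z\in\cF).
\end{equation}
One can take $\theta=0$ exactly when $\cE$ is symmetric. Define conjugate exponents $q\le2\le p$ by
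\[
\frac1p:=\frac12-\frac\theta\pi,\qquad \frac1q:=\frac12+\frac\theta\pi .
\]
A function $w\in\cF$ is an \emph{$\alpha$-potential} if $\Ea(w,u)\ge0$ for all non-negative $u\in\cF$. We denote the cone of $\alpha$-potentials by $\cP$. If a Borel function $\varphi$ has a majorant in $\cF$, then it has a smallest majorant in $\cP$, denoted by $R\varphi$.

A pair $(g,h)$ of real Borel functions is \emph{admissible} if $g\le h$ and $g\vee(-h)$ has a majorant in $\cF$. Put $\cC(g,h):=\{u\in\cF:g\le u\le h\}$. If this set is not empty, it contains a unique $v$ such that
\begin{equation}\label{VI}
\Ea(v,u-v)\ge0\qquad(u\in\cC(g,h)).
\end{equation}
For $g,h\in\cF$, it is proved in \cite[Theorem 1.2]{OU} that $v$ is the equilibrium price of the game for the associated Hunt process $X$:
\[
v(x)=\sup_\sigma\inf_\tau\mathbb E_x\big[e^{-\alpha\tau}h(X_\tau)\mathbf 1_{\{\tau\le\sigma\}}+e^{-\alpha\sigma}g(X_\sigma)\mathbf 1_{\{\tau>\sigma\}}\big]\quad\text{q.e.}
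\]
The iteration used there makes sense for every admissible pair. It is
\begin{equation}\label{iter}
\ov_0=\uv_0:=0,\qquad \ov_{n+1}:=R(\uv_n+g),\qquad \uv_{n+1}:=R(\ov_n-h).
\end{equation}
One may think of a trader who alternately sells at price $g$ and buys at price $h$, with at most $n$ transactions. Then $\ov_n$ and $\uv_n$ are the optimal profits when the trader starts with and without the asset; compare \cite{M}. We put
\[
s_n:=\ov_n+\uv_n,\qquad
\Lambda_a(g,h):=\Big(\sum_{n=1}^\infty\frac1n\Big(\frac{\|s_n\|}{\sqrt n}\Big)^a\Big)^{1/a}.
\]
The \emph{separability condition} asks that $g\le w_1-w_2\le h$ for some $w_1,w_2\in\cP$. It holds if and only if $\sup_n\|s_n\|<\infty$.

Our first result compares the divergence of $s_n$ with the energy of $v$.

\begin{theorem}\label{T1}
There is a constant $C$, depending only on $\theta$, such that the following hold for every admissible pair $(g,h)$.
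\begin{enumerate}
\item If $\cC(g,h)\neq\emptyset$, then $\Lambda_p(g,h)\le C\|v\|$.
\item If $\Lambda_q(g,h)<\infty$, then $\cC(g,h)\ne\emptyset$ and $\|v\|\le C\Lambda_q(g,h)$.
\end{enumerate}
In particular, if $\cE$ is symmetric, then \eqref{VI} has a solution if and only if $\sum_n n^{-2}\Ea(s_n,s_n)<\infty$, and this sum is comparable to $\Ea(v,v)$ with absolute constants.
\end{theorem}

The gap between $p$ and $q$ cannot be narrowed at all. Call a positive sequence $\{\rho_n\}_{n\ge1}$ \emph{regular} if, for some $\delta>0$, $n^{-\delta}\rho_n$ is non-decreasing and $n^{\delta-1}\rho_n$ is non-increasing. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants.

\begin{theorem}\label{T2}
Let $\alpha>0$ and $\theta\in[0,\pi/2)$, and let $\{\rho_n\}$ be regular.
\begin{enumerate}
\item If $\sum_n n^{-1}(\rho_n/\sqrt n)^p<\infty$, then there are a regular semi-Dirichlet form on a compact metric space, satisfying \eqref{angle} and with $\alpha_0=0$, and a continuous function $f\in\cF$, such that $\|s_n\|\asymp\rho_n$ for $g=h=f$.
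\item If $\sum_n n^{-1}(\rho_n/\sqrt n)^q=\infty$, then the same statement holds with a continuous function $f\notin\cF$.
\end{enumerate}
\end{theorem}

For instance, suppose that $\|s_n\|\asymp\sqrt n(\log n)^{-a}$ for $n\ge2$. Then \eqref{VI} has a solution if $a>1/2+\theta/\pi$, and has none if $a\le1/2-\theta/\pi$. For each remaining value of $a$, both cases occur.

The pointwise rate, by contrast, does not depend on the angle.

\begin{theorem}\label{T3}
Let $(g,h)$ be admissible with $\cC(g,h)\ne\emptyset$. There is $w\in\cP$ such that $\|w\|\le C\|v\|$, with $C$ depending only on $\theta$, and
\[
s_n\le\sqrt n\,w\qquad\text{for all }n\ge1.
\]
Moreover, $s_n=o(\sqrt n)$ and $\ov_n-\uv_n-v=o(1/\sqrt n)$ q.e.
\end{theorem}

The bound $s_n=o(\sqrt n)$ cannot be improved even for Brownian motion on the circle; see Section \ref{circle}.

The closest quantitative result known to us concerns the symmetric case. There \eqref{iter} consists of two interlaced runs of Dykstra's projection algorithm. The analysis of Boyle and Dykstra \cite{BD} shows that the increments of each run are square summable, and Theorem \ref{T1}(i) for $\theta=0$ can be deduced from this by Hardy's inequality. That argument needs orthogonal projections. We know of no earlier converse, and of no earlier rate for non-symmetric forms.

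To prove Theorem \ref{T1}, we compare $\|s_n\|$ with a $K$-functional in the sense of real interpolation \cite{BL}. For symmetric forms, the theorem is then in the spirit of interpolation between a space and its dual \cite{LP}. Identities of this kind can fail without symmetry, as in McIntosh's counterexample to Kato's square root problem \cite{Mc}. Here the difficulty is the one noted in \cite{OU}: an $\alpha$-potential need not be an $\alpha$-copotential. As a result, we control only one triangular half of a Gram matrix. Bounds of type $\ell^q$ for basic sequences, with some $q>1$, go back to \cite{GG}. We obtain the exact exponent from Hein\"avaara's tracial joint spectral measure \cite{H}.

Sections \ref{S2}, \ref{S3} and \ref{S4} contain the proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}, respectively. In Section \ref{S5} we treat Brownian motion and diffusions with bounded drift.

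\section{Proof of Theorem \ref{T1}}\label{S2}

Put $K:=1+\tan\theta$, so that $|\Ea(u,z)|\le K\|u\|\|z\|$. In this section $C$ denotes constants depending only on $\theta$.

\subsection{The defect of separability}

We recall some standard facts. By $(\cE.4)$ with $a=0$, applied to $u$ and $-u$, both $\cE(u^-,u^+)$ and $\cE(u^+,u^-)$ are non-positive. Hence
\begin{equation}\label{lattice}
\|u^+\|^2\le\Ea(u,u^+),\qquad \|\,|u|\,\|\le\|u\|.
\end{equation}
In particular, $\alpha$-potentials are non-negative. For $w\in\cP$ and $u,z\in\cF$, the definition of $\cP$ gives
\begin{equation}\label{dom}
w\le u\ \Longrightarrow\ \|w\|\le K\|u\|,\qquad
|z|\le u\ \Longrightarrow\ |\Ea(w,z)|\le K\|w\|\|u\|.
\end{equation}
Since $\cP$ is weakly closed, it contains the pointwise limit of each of its increasing norm-bounded sequences.

Stampacchia's theorem (see \cite[Theorem 1.1.1]{O}) states that the variational inequality for a bounded coercive form on a non-empty closed convex subset of a Hilbert space has a unique solution. The function $R\varphi\ge\varphi$ is the solution of
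\begin{equation}\label{R}
\Ea(R\varphi,u-R\varphi)\ge0\qquad(u\in\cF,\ u\ge\varphi).
\end{equation}
Indeed, this solution clearly belongs to $\cP$. If $\varphi\le w\in\cP$ and $z:=(R\varphi-w)^+$, then $R\varphi-z\ge\varphi$, so $\|z\|^2\le\Ea(R\varphi-w,z)\le0$. It follows that $R$ is monotone and sublinear. By induction, $\ov_n$ and $\uv_n$ increase with $n$.

Fix an admissible pair, and put $y_n:=\ov_n-\uv_n$ and $r_n:=2s_n/n\in\cP$.

\begin{lemma}\label{approx}
For all $n,l\ge1$,
\[
g-r_n\le y_n\le h+r_n,\qquad |y_n-y_l|\le r_n+r_l.
\]
If $\cC(g,h)\ne\emptyset$, then also $|y_n-v|\le r_n$.
\end{lemma}

\begin{proof}
Put $\overline d_n:=R(\ov_n-\ov_{n-1})$ and $\underline d_n:=R(\uv_n-\uv_{n-1})$. Sublinearity gives $\overline d_{n+1}\le\underline d_n$ and $\underline d_{n+1}\le\overline d_n$, so $\overline d_{n+2}\le\overline d_n$. We claim that $\frac n2\overline d_n\le\ov_n$. This is clear for $n=1,2$. If it holds for $n$, then
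\[
\tfrac{n+2}2(\ov_{n+2}-\ov_{n+1})\le\tfrac n2\overline d_n+\ov_{n+2}-\ov_{n+1}\le\ov_{n+2},
\]
and applying $R$ gives the claim for $n+2$. The same argument applies to $\underline d_n$. Thus $\ov_n-\ov_{n-1}$ and $\uv_n-\uv_{n-1}$ are at most $r_n$. The first assertion now follows from $\ov_n\ge\uv_{n-1}+g$ and $\uv_n\ge\ov_{n-1}-h$.

Let $z:=(y_n-y_l-r_n-r_l)^+$. By the first assertion,
\begin{align*}
\ov_n-z&=\ov_n\wedge(\uv_n+y_l+r_n+r_l)\ge\uv_{n-1}+g,\\
\uv_l-z&=\uv_l\wedge(\ov_l-y_n+r_n+r_l)\ge\ov_{l-1}-h.
\end{align*}
So \eqref{R} gives $\Ea(\ov_n+\uv_l,z)\le0$, and by \eqref{lattice},
\[
\|z\|^2\le\Ea(\ov_n+\uv_l,z)-\Ea(\uv_n+\ov_l+r_n+r_l,z)\le0.
\]
Exchanging $n$ and $l$ completes the proof of the second assertion.

Finally, let $z:=(y_n-v-r_n)^+$. As above, $\Ea(\ov_n,z)\le0$. Since $v+z=v\vee(y_n-r_n)\in\cC(g,h)$, we have $\Ea(v,z)\ge0$. Hence $z=0$ by \eqref{lattice}. Replacing $(g,h)$ by $(-h,-g)$ gives $v-y_n\le r_n$.
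\end{proof}

We measure the failure of separability by
\[
\Delta_n(g,h):=\inf\big\{\|w_1\|+\|w_2\|+n\|r\|\big\},
\]
where the infimum is taken over all $w_1,w_2,r\in\cP$ such that
\begin{equation}\label{triple}
g-r\le w_1-w_2\le h+r.
\end{equation}

\begin{lemma}\label{Kfun}
If $w_1,w_2,r\in\cP$ satisfy \eqref{triple}, then $s_n\le w_1+w_2+2nr$. Moreover,
\[
(2K)^{-1}\|s_n\|\le\Delta_n(g,h)\le4K\|s_n\|.
\]
\end{lemma}

\begin{proof}
If $\uv_n\le w_2+nr$, then $\uv_n+g\le w_1+(n+1)r$, and so $\ov_{n+1}\le w_1+(n+1)r$. The same holds with the two sequences exchanged. Induction gives the first assertion, and the lower bound for $\Delta_n$ follows from \eqref{dom}. For the upper bound, use the triple $(\ov_n,\uv_n,r_n)$ from Lemma \ref{approx}, together with \eqref{dom}.
\end{proof}

Clearly $\Delta_n\le\Delta_l\le4\Delta_n$ for $n\le l\le4n$. Hence, for $a\in\{p,2,q\}$ and with constants depending only on $\theta$,
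\begin{equation}\label{dyadic}
\Lambda_a(g,h)^a\asymp\sum_{k\ge0}\big(2^{-k}\|s_{4^k}\|\big)^a\asymp\sum_{k\ge0}\big(2^{-k}\Delta_{4^k}(g,h)\big)^a.
\end{equation}

\subsection{Almost triangular families}

We use the following result.

\begin{theorem}[Hein\"avaara {\cite[Theorem 1.4]{H}}]\label{Hein}
Let $A,B$ be Hermitian matrices of the same size. There is a positive measure $\mu$ on $\mathbb R^2$ with the following property. Let $F$ be a Borel function on $\mathbb R$ such that $F(0)=0$ and $F(t)/t$ is bounded on bounded sets, and put $HF(x):=\int_0^1\frac{1-t}tF(xt)\,dt$. Then
\begin{equation}\label{trace}
\tr (HF)(xA+yB)=\int F(ax+by)\,d\mu(a,b)\qquad(x,y\in\mathbb R).
\end{equation}
\end{theorem}

The next lemma is related to Matsaev's theorem on Volterra operators (see \cite{GK}). Its proof applies to $\mu$ a classical argument for Kolmogorov's weak type inequality.

\begin{lemma}\label{matrix}
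Let $0<\theta<\pi/2$ and $\nu:=\pi/(2\theta)$. Let $A,B$ be Hermitian matrices with $\pm B\le(\tan\theta)A$. If the eigenvalues $d_1,\dots,d_N$ of $A+iB$ are real, then
\[
\|A\|_{\rm op}\le12\Big(\sum_kd_k^\nu\Big)^{1/\nu}.
\]
\end{lemma}

\begin{proof}
We have $A\ge0$ and $0\le d_k\le\|A\|_{\rm op}$, and we may assume $A\ne0$. Identify $(a,b)$ with $z=a+ib$. If $xA+yB\le sI$ with $s\ge0$, then \eqref{trace} for $F(t)=(t-s)^+$ shows that $\mu(ax+by>s)=0$. Hence $\mu$ is carried by the triangle
\[
T:=\{a+ib:\ |b|\le a\tan\theta,\ a\le\|A\|_{\rm op}\}.
\]
Taking $F(t)=t$, we see that $\int|z|\,d\mu<\infty$.

For $F(t)=t^n$ with $n\ge1$, both sides of \eqref{trace} are polynomials in $(x,y)$. We may therefore put $(x,y)=(1,i)$. This proves
\begin{equation}\label{holo}
\int_TF(z)\,d\mu=\sum_k\int_0^1\frac{1-t}tF(td_k)\,dt
\end{equation}
for all polynomials $F$ with $F(0)=0$. By Mergelyan's theorem, \eqref{holo} remains true whenever $F(z)/z$ is continuous on $T$ and holomorphic in its interior.

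Put $s:=\|A\|_{\rm op}/2$ and $F(z):=z^\nu/(s^\nu+z^\nu)$. This function is allowed, because $\nu>1$ and $\re z^\nu\ge0$ on $T$. Moreover, $\re F\ge0$ on $T$, and $\re F\ge1/2$ where $|z|\ge s$. Since $F(x)\le(x/s)^\nu$ for $x\ge0$, \eqref{holo} gives
\[
\mu(|z|\ge s)\le\frac2{\nu(\nu+1)}\,s^{-\nu}\sum_kd_k^\nu\le s^{-\nu}\sum_kd_k^\nu.
\]
On the other hand, $2s$ is an eigenvalue of $A$. So \eqref{trace}, with $(x,y)=(1,0)$ and $F=\mathbf 1_{[s,\infty)}$, gives
\[
\mu(a\ge s)\ge\int_{1/2}^1\frac{1-t}t\,dt>\frac16.
\]
Thus $s^\nu\le6\sum_kd_k^\nu$, and the lemma follows.
\end{proof}

\begin{proposition}\label{tri}
Let $x_0,\dots,x_N\in\cF$ and $c_0,\dots,c_N\ge0$ satisfy
\begin{equation}\label{half}
|\Ea(x_j,x_k)|\le2^{j-k}c_jc_k\qquad(j\le k).
\end{equation}
Then $\|\sum_kx_k\|\le C(\sum_kc_k^q)^{1/q}$. The same is true if $\Ea(x_j,x_k)$ is replaced by $\Ea(x_k,x_j)$ in \eqref{half}.
\end{proposition}

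\begin{proof}
The last assertion follows by reversing the numbering. If $\theta=0$, then symmetry gives
\[
\Big\|\sum_kx_k\Big\|^2\le\sum_{j,k}2^{-|j-k|}c_jc_k\le3\sum_kc_k^2.
\]

Let $\theta>0$. We may assume that all $c_k$ are positive. Put $M_{jk}:=\Ea(x_j,x_k)/(c_jc_k)$. By \eqref{angle}, the complex numerical range of $M$ lies in the sector $\Sigma:=\{a+ib:|b|\le a\tan\theta\}$. By \eqref{half}, the strictly upper triangular part $U$ of $M$ satisfies $\|U\|_{\rm op}\le1$. Put $\kappa:=1/\sin\theta$. The numerical range of $\kappa I-U$ lies in the disc with center $\kappa$ and radius $1$, and this disc is contained in $\Sigma$. Therefore
\[
G:=M+\kappa I-U
\]
is lower triangular, has numerical range in $\Sigma$, and has diagonal entries in $[0,2\kappa]$. Its Hermitian part dominates that of $M$.

Let $D$ be the diagonal matrix with entries $c_k^{1-q/2}$, and let $A$ be the Hermitian part of $DGD$. Since $(2-q)\nu=q$, Lemma \ref{matrix} gives $\|A\|_{\rm op}\le24\kappa(\sum_kc_k^q)^{1/\nu}$. With $\xi_k:=c_k^{q/2}$, we obtain
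\[
\Big\|\sum_kx_k\Big\|^2=\sum_{j,k}M_{jk}c_jc_k\le\langle A\xi,\xi\rangle\le24\kappa\Big(\sum_kc_k^q\Big)^{1+1/\nu}.
\]
It remains to note that $1+1/\nu=2/q$.
\end{proof}

\subsection{The two energy estimates}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) Put $N_k(u):=\Delta_{4^k}(u,u)$ for $u\in\cF$. This is a seminorm, and
\begin{equation}\label{semi}
N_k(w)\le\|w\|\quad(w\in\cP),\qquad N_k(u)\le4^k\|r\|\quad(|u|\le r\in\cP).
\end{equation}
Taking $r=R|u|$ shows that $N_k$ is continuous. By the Hahn--Banach and Lax--Milgram theorems, there is $\phi_k\in\cF$ such that
\[
\Ea(v,\phi_k)=N_k(v),\qquad|\Ea(u,\phi_k)|\le N_k(u)\quad(u\in\cF).
\]
For $w=R(\pm\phi_k)$, \eqref{R} and \eqref{semi} give $\|w\|^2\le\Ea(w,\pm\phi_k)\le\|w\|$. Hence $|\phi_k|$ is dominated by the $\alpha$-potential $R\phi_k+R(-\phi_k)$, whose norm is at most $2$. By \eqref{semi} again,
\[
|\Ea(\phi_k,\phi_j)|\le N_j(\phi_k)\le2\cdot4^j.
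\]

Let $\{\lambda_k\}$ be non-negative and finitely supported. The vectors $x_k:=\lambda_k2^{-k}\phi_k$ satisfy $|\Ea(x_k,x_j)|\le2\cdot2^{j-k}\lambda_j\lambda_k$. Proposition \ref{tri} yields
\[
\sum_k\lambda_k2^{-k}N_k(v)=\Ea\Big(v,\sum_kx_k\Big)\le C\|v\|\Big(\sum_k\lambda_k^q\Big)^{1/q}.
\]
By duality, the $\ell^p$-norm of $\{2^{-k}N_k(v)\}$ is at most $C\|v\|$. Since $g\le v\le h$, we have $\Delta_{4^k}(g,h)\le N_k(v)$. Now (i) follows from \eqref{dyadic}.

(ii) Put $c_k:=2^{-k}\|s_{4^k}\|$, so that $\{c_k\}\in\ell^q$ by \eqref{dyadic}. Let $x_0:=y_1$, and for $k\ge1$ let
\[
x_k:=y_{4^k}-y_{4^{k-1}}=(\ov_{4^k}+\uv_{4^{k-1}})-(\uv_{4^k}+\ov_{4^{k-1}}).
\]
Each $x_k$ is a difference of two $\alpha$-potentials dominated by $s_{4^k}$. By Lemma \ref{approx}, $|x_k|\le10\cdot4^{-k}s_{4^k}$. Therefore \eqref{dom} gives
\[
|\Ea(x_j,x_k)|\le20K^2\,4^{-k}\|s_{4^j}\|\|s_{4^k}\|=20K^2\,2^{j-k}c_jc_k.
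\]
Apply Proposition \ref{tri} to consecutive blocks of $\{x_k\}$. It shows that $y_{4^k}$ converges in $\cF$ to some $f$ with $\|f\|\le C\Lambda_q(g,h)$. Since $\|r_{4^k}\|=2^{1-k}c_k\to0$, Lemma \ref{approx} gives $f\in\cC(g,h)$. Finally, \eqref{VI} with $u=f$ gives $\|v\|\le K\|f\|$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S3}

Fix a regular sequence $\{\rho_n\}$ and put $c_k:=2^{-k}\rho_{4^k}$. The hypotheses of (i) and (ii) mean that $\sum_kc_k^p<\infty$ and $\sum_kc_k^q=\infty$, respectively. In this section, constants may depend on all the data but not on the indices.

\subsection{Lacunary obstacles}

\begin{lemma}\label{lac}
Suppose that $1\in\cF$ and $\cE(1,\cdot)=0$. Let $\varphi_k,\hat\varphi_k\in\cF$ $(k\ge0)$ and $M>0$ satisfy the following conditions.
\begin{itemize}
\item[(a)] $|\varphi_k|+|\hat\varphi_k|\le M2^{-k}$ on $E$.
\item[(b)] Each of $\cE(\varphi_k,\cdot)$ and $\cE(\cdot,\hat\varphi_k)$ is a difference of two positive linear functionals on $\cF$ of norm at most $M2^k$.
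\item[(c)] $\cE(\varphi_j,\hat\varphi_k)=0$ for $j\ne k$, and $\cE(\varphi_k,\hat\varphi_k)\ge1/M$.
\end{itemize}
If $|t_k|\asymp c_k$, then $f:=\sum_kt_k\varphi_k$ converges uniformly, and $\|s_n\|\asymp\rho_n$ for $g=h=f$.
\end{lemma}

\begin{proof}
Put $f_k:=\sum_{j\le k}t_j\varphi_j$. By regularity,
\[
\sum_{j\le k}2^j|t_j|\le C\rho_{4^k},\qquad
\varepsilon_k:=M\sum_{j>k}2^{-j}|t_j|\le C4^{-k}\rho_{4^k}.
\]
So the series converges uniformly, $|f-f_k|\le\varepsilon_k$, and $(f,f)$ is admissible. By (a), (b) and the Lax--Milgram theorem, $\varphi_j$ is a difference of two $\alpha$-potentials of norm at most $C2^j$. Positive constants are $\alpha$-potentials. Taking $w_1-w_2=f_k$ and $r=\varepsilon_k$, we get $\Delta_{4^k}(f,f)\le C\rho_{4^k}$.

Conversely, let $|f-w_1+w_2|\le r$ with $w_1,w_2,r\in\cP$. By (a) and \eqref{dom}, $|\cE(w_i,\hat\varphi_k)|\le C2^{-k}\|w_i\|$. For $N\ge k$ we have $|f_N-w_1+w_2|\le r+\varepsilon_N$, so (b) and (c) give
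\[
|t_k|/M\le|\cE(f_N,\hat\varphi_k)|\le C2^{-k}(\|w_1\|+\|w_2\|)+C2^k\|r+\varepsilon_N\|.
\]
Letting $N\to\infty$, we obtain $\rho_{4^k}\le C\Delta_{4^k}(f,f)$. Both $\rho_n$ and $\Delta_n$ vary by a factor of at most $4$ on $[4^k,4^{k+1}]$. Hence Lemma \ref{Kfun} completes the proof.
\end{proof}

\subsection{Diffusions on the Hilbert cube}\label{cube}

Let $\cH$ be a real Hilbert space with norm $|\cdot|$ and orthonormal basis $\{e_k\}_{k\ge0}$. Let $\cH_k$ be the closed span of $\{e_j\}_{j\ge k}$. Let $\fa$ be a bilinear form on $\cH$ such that
\begin{equation}\label{aform}
\fa(x,x)=|x|^2,\qquad|\fa(x,y)-\fa(y,x)|\le2\tan\theta\,|x||y|.
\end{equation}
Put $E:=\prod_{k\ge0}[0,2^{-k}]$, and let $m$ be the product of the uniform probability measures. For $C^1$ functions of finitely many coordinates, define
\[
\nabla u:=\sum_k(\partial_ku)e_k,\qquad\cE(u,z):=\int_E\fa(\nabla u,\nabla z)\,dm.
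\]
Integration by parts shows that $\nabla$ is closable. Let $\cF$ be the domain of its closure. Then \eqref{angle} and $(\cE.1)$--$(\cE.3)$ hold with $\alpha_0=0$. The usual chain rule gives $u\wedge a\in\cF$ and $\cE(u\wedge a,u-u\wedge a)=0$, so $(\cE.4)$ holds. The form is regular by the Stone--Weierstrass theorem.

For $x\in\cH$, the function $\ell_x(\omega):=\sum_k\langle x,e_k\rangle\omega_k$ belongs to $\cF\cap C(E)$, and $\nabla\ell_x=x$. Moreover,
\begin{equation}\label{sup}
|\ell_x|\le2^{1-k}|x|\qquad(x\in\cH_k).
\end{equation}
By the Lax--Milgram theorem, there are unique $\psi_k,\hat\psi_k\in e_k+\cH_{k+1}$ with
\[
\fa(\psi_k,y)=\fa(y,\hat\psi_k)=0\qquad(y\in\cH_{k+1}).
\]
Since $|\psi_k|^2=\fa(\psi_k,e_k)$, we have $1\le|\psi_k|\le K$, and likewise $1\le|\hat\psi_k|\le K$. Also $\fa(\psi_j,\hat\psi_k)=0$ for $j\ne k$, and $\fa(\psi_k,\hat\psi_k)=|\psi_k|^2$.

We claim that $\varphi_k:=\ell_{\psi_k}$ and $\hat\varphi_k:=\ell_{\hat\psi_k}$ satisfy the hypotheses of Lemma \ref{lac}. Conditions (a) and (c) follow from what we have just said. For (b), let $\sigma_j^0(u)$ and $\sigma_j^1(u)$ be the means of $u$ over the faces $\{\omega_j=0\}$ and $\{\omega_j=2^{-j}\}$. They are bounded in absolute value by $\int(|u|+|\partial_ju|)\,dm$. So they extend to positive functionals on $\cF$ with uniformly bounded norms. Now
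\[
\cE(\varphi_k,u)=\sum_{j\le k}\fa(\psi_k,e_j)\int\partial_ju\,dm=\sum_{j\le k}\fa(\psi_k,e_j)\,2^j\big(\sigma_j^1(u)-\sigma_j^0(u)\big),
\]
and $\cE(u,\hat\varphi_k)$ has a similar expression. This proves (b).

\subsection{Choice of the coefficients}

Put $\gamma:=2\theta/\pi\in[0,1)$. For real step functions $x,y$ on $\mathbb R$ with compact support, define
\[
\fb(x,y):=\frac1{\Gamma(\gamma)}\iint_{t<s}(s-t)^{\gamma-1}x(s)y(t)\,ds\,dt
\]
if $\gamma>0$, and $\fb(x,y):=\int xy\,dt$ if $\gamma=0$. In terms of Fourier transforms,
\[
\fb(x,y)=\frac1{2\pi}\int|\xi|^{-\gamma}e^{-i\theta\sgn\xi}\,\widehat y(\xi)\overline{\widehat x(\xi)}\,d\xi.
\]
Hence $\fb$ satisfies \eqref{aform} for the norm given by $|x|^2:=\frac{\cos\theta}{2\pi}\int|\xi|^{-\gamma}|\widehat x|^2d\xi$. The indicator of an interval of length $l$ has norm $\Gamma(2+\gamma)^{-1/2}l^{1/q}$.

Let $I_0,I_1,\dots$ be adjacent intervals, placed from left to right, with lengths $l_k>0$ to be chosen. Let $\cH_k$ be the closed span of $\{\mathbf 1_{I_j}\}_{j\ge k}$ in the Hilbert space of real tempered distributions with $\widehat x\in L^2(|\xi|^{-\gamma}d\xi)$, and put $\cH:=\cH_0$. The functional $\fb(\mathbf 1_{I_k},\cdot)$ vanishes on $\cH_{k+1}$ but not at $\mathbf 1_{I_k}$. So $\cH_{k+1}$ has codimension one in $\cH_k$.

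An element of $\bigcap_k\cH_k$ is supported by at most one point. Its Fourier transform is then a polynomial in $L^2(|\xi|^{-\gamma}d\xi)$, and hence is zero. Thus unit vectors $e_k\in\cH_k\ominus\cH_{k+1}$ form an orthonormal basis of $\cH$, and we are in the setting of Section \ref{cube}.

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Take $l_k:=c_k^p$ and $\fa(x,y):=\fb(y,x)$. Then $\hat\psi_k$ is a multiple of $\mathbf 1_{I_k}$. Since $\sum_kl_k<\infty$, there is $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $\bigcup_kI_k$. Pairing with $\chi$ is a bounded functional on $\cH$. So there is $x\in\cH$ such that $\fa(x,\mathbf 1_{I_k})=l_k$ for all $k$. Put $t_k:=\fa(x,\hat\psi_k)/|\psi_k|^2$. Then
\[
|t_k|\asymp l_k^{1-1/q}=c_k,
\]
and Lemma \ref{lac} applies to $f:=\sum_kt_k\varphi_k$.

The space $\cH$ is spanned by $\psi_0,\dots,\psi_{N-1}$ and $\cH_N$. By biorthogonality, $x-\sum_{k<N}t_k\psi_k\in\cH_N$. The norm of this vector is $O(N)$, because $\{t_k\}$ is bounded. Hence \eqref{sup} gives $f=\ell_x\in\cF$.

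(ii) Take $l_k:=c_k^q$ and $\fa:=\fb$. Then $\mathbf 1_{I_k}=t_k\psi_k$ with $|t_k|\asymp l_k^{1/q}=c_k$. Lemma \ref{lac} applies to the continuous function $f:=\sum_kt_k\varphi_k$. Its partial sums $f_k$ satisfy
\begin{equation}\label{blow}
\cE(f_k,f_k)=\frac{(l_0+\dots+l_k)^{2/q}}{\Gamma(2+\gamma)}\longrightarrow\infty,
\end{equation}
and $\cE(f_k,f_N)=\cE(f_k,f_k)$ for $N\ge k$. Suppose that $f\in\cF$. Since $f_N\to f$ uniformly, condition (b) gives $\cE(f_k,f_N)\to\cE(f_k,f)$ as $N\to\infty$. Thus $\cE(f_k,f_k)=\cE(f_k,f)$, and so $\cE(f_k,f_k)\le K^2\cE(f,f)$. This contradicts \eqref{blow}.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S4}

By Theorem \ref{T2}, the norms $2^{-k}\|s_{4^k}\|$ need not be square summable when $\theta>0$. So we cannot bound $\sup_k2^{-k}s_{4^k}$ by adding up energies. Instead, we let the index $k$ depend on the starting point.

Let $G_\beta$ be the resolvent, defined by $\cE_\beta(G_\beta u,z)=(u,z)$ for $z\in\cF$, and let $\hat G_\beta$ be its adjoint in $L^2$. Both preserve positivity. For $u\in\cF$, we have $\beta G_{\alpha+\beta}u\to u$ in $\cF$ as $\beta\to\infty$ \cite[Theorem I.2.13]{MR}. In this section, constants $C$ again depend only on $\theta$.

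\begin{proposition}\label{weighted}
Suppose that $\cC(g,h)\ne\emptyset$. Let $\psi_0,\dots,\psi_N\in L^2$ be non-negative, and put $\hat w_k:=\hat G_\alpha\psi_k$ and $\hat w:=\sum_k\hat w_k$. Then
\[
\sum_{k=0}^N2^{-k}(s_{4^k},\psi_k)\le C\|v\|\|\hat w\|.
\]
\end{proposition}

\begin{proof}
The left side vanishes if $v=0$ or $\hat w=0$. By homogeneity, we may assume $\|v\|=\|\hat w\|=1$. Since $\|\hat w_k\|^2=(\hat w_k,\psi_k)\le(\hat w,\psi_k)=\Ea(\hat w,\hat w_k)$, we have $\|\hat w_k\|\le K$.

\emph{Step 1: the approximating form.} Fix $\beta>0$, and put
\[
P:=\beta G_{\alpha+\beta},\qquad L:=\beta(I-P),\qquad\cB(u,z):=(Lu,z)\quad(u,z\in L^2).
\]
Then $P=G_\alpha L$, and therefore
\[
\cB(u,z)=\Ea(Pu,Pz)+\beta(u-Pu,z-Pz).
\]
So $\cB$ is bounded and coercive on $L^2$. With $[u]:=\cB(u,u)^{1/2}$, we have $|\cB(u,z)|\le K[u][z]$ and $\|Pu\|\le[u]$. For $u\in\cF$, the identity $[u]^2=\Ea(Pu,u)$ gives $[u]\le K\|u\|$.

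The resolvent kernel defines a positive measure $J$ on $E\times E$ such that $\beta(Pu,z)=\iint z(x)u(y)\,J(dx,dy)$. Let $\hat L$ be the adjoint of $L$, and write $\delta z(x,y):=z(x)-z(y)$. For non-negative $a,b\in L^2$ and bounded $z$, expanding the square gives
\begin{equation}\label{ground}
\cB(az,bz)=\frac12\iint(\delta z)^2\,b(x)a(y)\,dJ+\frac12\int z^2(bLa+a\hat Lb)\,dm.
\end{equation}

\emph{Step 2: auxiliary obstacle problems.} Choose a strictly positive $e\in L^2$ with $[e]\le1$. Let $\eta$ solve the one-obstacle problem for the symmetric part of $\cB$ with obstacle $\hat w+e$. Let $\zeta$ solve the one-obstacle problem for $\cB$ with obstacle $\eta$. Then
\[
\hat w<\eta\le\zeta,\qquad(L+\hat L)\eta\ge0,\qquad L\zeta\ge0,\qquad[\zeta]\le K[\eta]\le K(K+1).
\]
Let $u_k$ solve the variational inequality for $\cB$ on $\{u\in L^2:|u-v|\le2^{-k}\zeta\}$. Put $z_k:=(v-u_k)/\zeta$, so that $|z_k|\le2^{-k}$. Testing with $u=v-2^{-k}\zeta\sgn(Lu_k)$ gives $(Lu_k,\zeta z_k)\ge2^{-k}(|Lu_k|,\zeta)$. This forces $z_kLu_k=2^{-k}|Lu_k|$. Consequently,
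\begin{equation}\label{ident}
\sum_k2^{-k}(|Lu_k|,\hat w_k)=\cB\Big(v,\sum_k\hat w_kz_k\Big)-D,\qquad D:=\sum_k\cB(\zeta z_k,\hat w_kz_k).
\end{equation}

\emph{Step 3: estimate of \eqref{ident}.} Put $\chi_k:=\hat w_k/\eta$, so that $\chi_k\ge0$ and $\sum_k\chi_k\le1$. We have $\hat L\hat w_k=\beta\hat G_{\alpha+\beta}\psi_k\ge0$, $L\zeta\ge0$ and $\zeta\ge\eta$. Hence \eqref{ground} and the Cauchy--Schwarz inequality give
\begin{align*}
D&\ge\frac12\iint\sum_k\chi_k(x)(\delta z_k)^2\,\eta(x)\eta(y)\,dJ\\
&\ge\frac12\iint\Big(\sum_k\chi_k(x)\delta z_k\Big)^2\eta(x)\eta(y)\,dJ.
\end{align*}
The function $Z:=\sum_k\chi_kz_k$ satisfies
\[
|\delta Z|\le\Big|\sum_k\chi_k(x)\delta z_k\Big|+\sum_k2^{-k}|\delta\chi_k|,\qquad|Z|\le\sum_k2^{-k}\chi_k.
\]
For $a=b=\eta$, both terms in \eqref{ground} are integrals against positive measures. So Minkowski's inequality yields
\[
\Big[\sum_k\hat w_kz_k\Big]=[\eta Z]\le\sqrt D+\sum_k2^{-k}[\hat w_k]\le\sqrt D+2K^2.
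\]
Inserting this in \eqref{ident}, we find
\begin{equation}\label{mass}
\sum_k2^{-k}(|Lu_k|,\hat w_k)\le K^2(\sqrt D+2K^2)-D\le3K^4.
\end{equation}

\emph{Step 4: return to $\Ea$.} The function $Pu_k=G_\alpha(Lu_k)^+-G_\alpha(Lu_k)^-$ is a difference of $\alpha$-potentials, and $P\zeta=G_\alpha L\zeta\in\cP$. With $r^\beta:=R|v-Pv|$, we have $|v-Pu_k|\le2^{-k}P\zeta+r^\beta$. Since $g\le v\le h$, Lemma \ref{Kfun} gives
\[
2^{-k}s_{4^k}\le2^{-k}G_\alpha|Lu_k|+2P\zeta+2^{k+1}r^\beta.
\]
Multiply by $\psi_k$, integrate, and sum over $k$. By \eqref{mass},
\[
\sum_k2^{-k}(s_{4^k},\psi_k)\le3K^4+2\Ea(P\zeta+2^Nr^\beta,\hat w)\le C+C2^N\|v-Pv\|.
\]
Letting $\beta\to\infty$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $\Psi_N:=\max_{0\le k\le N}2^{-k}s_{4^k}\in\cF$ and $w_N:=R\Psi_N$. For $\beta>0$, let $\psi:=\beta(w_N-\beta G_{\alpha+\beta}w_N)$. This function is non-negative, because $(\psi,z)=\beta\Ea(w_N,\hat G_{\alpha+\beta}z)$ for $z\in L^2$. Let $\psi_k$ be its restriction to the set where $k$ is the first index attaining the maximum in $\Psi_N$. Since $\|\hat G_\alpha\psi\|^2=\Ea(G_\alpha\psi,\hat G_\alpha\psi)$, we have $\|\hat G_\alpha\psi\|\le K\|G_\alpha\psi\|$. So Proposition \ref{weighted} gives
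\[
\Ea(G_\alpha\psi,\Psi_N)=(\psi,\Psi_N)\le C\|v\|\|G_\alpha\psi\|.
\]
As $\beta\to\infty$, $G_\alpha\psi=\beta G_{\alpha+\beta}w_N$ tends to $w_N$ in $\cF$. By \eqref{R},
\[
\|w_N\|^2\le\Ea(w_N,\Psi_N)\le C\|v\|\|w_N\|.
\]
Thus $w_N$ increases to some $w_\infty\in\cP$ with $\|w_\infty\|\le C\|v\|$. If $4^{k-1}<n\le4^k$, then $s_n\le2^kw_\infty\le2\sqrt n\,w_\infty$. So $w:=2w_\infty$ has the required properties.

Next, choose $a_j,b_j\in\cP$ such that $f_j:=v-a_j+b_j\to0$ in $\cF$. This is possible because $G_\alpha(L^2)\subset\cP-\cP$ is dense in $\cF$. Let $\ov_n^{\,j}$ and $\uv_n^{\,j}$ be the iterates for the pair $(f_j,f_j)$. Induction in \eqref{iter} gives $\ov_n\le a_j+\ov_n^{\,j}$ and $\uv_n\le b_j+\uv_n^{\,j}$. By the first part, there are $w^j\in\cP$ with $\|w^j\|\to0$ such that
\[
\limsup_{n\to\infty}s_n/\sqrt n\le w^j\quad\text{q.e.}
\]
A subsequence of $\{w^j\}$ tends to $0$ q.e. \cite[Theorem 2.2.5]{O}. Hence $s_n=o(\sqrt n)$ q.e. The last assertion follows from the bound $|y_n-v|\le2s_n/n$ in Lemma \ref{approx}.
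\end{proof}

\section{Examples}\label{S5}

\subsection{Brownian motion on the circle}\label{circle}

Let $E=\mathbb R/2\pi\mathbb Z$ with its uniform probability measure, and let $\cE(u,z)=\int u'z'\,dm$ on $\cF=H^1(E)$. The kernel of $G_\alpha$ lies between two positive constants. So $w(x)\asymp\|w\|$, uniformly in $w\in\cP$ and $x\in E$. By Theorem \ref{T1}, an $H^1$ function lies between two admissible obstacles if and only if
\[
\sum_{n=1}^\infty\Big(\frac{s_n(x)}n\Big)^2<\infty
\]
at one point $x$, or equivalently at every point.

Lemma \ref{lac} applies with $\varphi_k=\hat\varphi_k=2^{-k}\cos(2^kx)$. Thus, for any regular sequence $\{\rho_n\}$, the obstacles
\[
g(x)=h(x)=\sum_{k\ge0}4^{-k}\rho_{4^k}\cos(2^kx)
\]
give $s_n(x)\asymp\rho_n$ at every point. They belong to $\cF$ exactly when $\sum_n\rho_n^2/n^2<\infty$.

Given positive numbers $\varepsilon_n\to0$, choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le4^{-j}$, and put
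\[
\rho_n:=\sqrt n\sum_{j\ge1}2^{-j}\min(n/n_j,\,n_j/n)^{1/4}.
\]
This sequence is regular, and $\sum_n\rho_n^2/n^2<\infty$ by Minkowski's inequality. For the corresponding obstacles in $\cF$, we have $\limsup_ns_n(x)/(\varepsilon_n\sqrt n)=\infty$ at every $x$. So the bound $s_n=o(\sqrt n)$ in Theorem \ref{T3} is optimal.

\subsection{Diffusions with bounded drift}

Let $a(x)$ be a bounded, measurable, symmetric and uniformly elliptic matrix on $\mathbb R^d$, and let $b$ be a bounded measurable vector field. Consider
\[
\cE(u,z)=\int a\nabla u\cdot\nabla z\,dx+\int(b\cdot\nabla u)z\,dx,\qquad\cF=H^1(\mathbb R^d).
\]
This includes the form used for callable options in \cite[Section 4.1]{OU}. Its non-symmetry is of lower order:
\begin{equation}\label{lower}
|\cE(u,z)-\cE(z,u)|\le C\big(\|u\|_{L^2}\|z\|+\|u\|\|z\|_{L^2}\big).
\end{equation}
For any form satisfying \eqref{lower}, Theorem \ref{T1} holds with $p=q=2$, with constants that now depend on the form and on $\alpha$.

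To see this, note that in both applications of Proposition \ref{tri} in Section \ref{S2}, the pointwise bounds on $\phi_k$ and $x_k$ also give $\|x_k\|_{L^2}\le C2^{-k}c_k$. For such a finite family, put $X_j:=\sum_{k\ge j}x_k$, $S:=\max_j\|X_j\|$ and $c:=(\sum_kc_k^2)^{1/2}$. Expand $\|X_i\|^2$, and use \eqref{half}, in either order, together with \eqref{lower}. This gives
\[
S^2\le3c^2+\sum_j|\cE(x_j,X_{j+1})-\cE(X_{j+1},x_j)|\le3c^2+C\sum_j2^{-j}c_j(S+c).
\]
Hence $S\le Cc$, which is the conclusion of Proposition \ref{tri} with $q=2$. The rest of the proof of Theorem \ref{T1} is unchanged. In particular, for these diffusions and all $g\le h$ in $\cF$, the equilibrium price satisfies
\[
\Ea(v,v)\asymp\sum_{n=1}^\infty n^{-2}\Ea(s_n,s_n).
\]

\end{document}
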